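# Multinomial Matrix Completion without the Curvature Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multinomial matrix completion, a low-rank matrix is observed through categorical responses at a random set of entries. Klopp, Lafond, Moulines and Salmon showed that nuclear norm penalization achieves a Kullback-Leibler error of order $M\log(M)/n$, where $M$ is the larger dimension and $n$ the sample size. Their bound, like later bounds for tractable estimators, is divided by the smallest curvature of the likelihood. If the entries are bounded by $\gamma$, this costs a factor $e^{\gamma}$ for the logit link and about $e^{\gamma^2/2}$ for the probit link. We construct a polynomial-time estimator whose error bound contains no curvature constant. For fixed rank, the exponential factor becomes a polynomial in $\gamma$. The result covers every log-concave binary link, the conditional logistic model and, with further logarithmic factors, analytic links such as the softmax. The rank and the sampling distribution need not be known. As a consequence, we obtain a Frobenius error bound with the optimal exponential dependence on $\gamma$.

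**MSC:** Primary 62J02; secondary 62H12, 62C20.

**Keywords:** Low rank matrix estimation; one-bit matrix completion; multinomial model; regularity partition.

## 1. Introduction

Matrix completion asks for an estimate of a large matrix from a small random sample of noisy entries. When the entries are real valued and the matrix has low rank, least squares with a nuclear norm penalty is both tractable and minimax optimal; see [17] and the references therein. Ratings, votes and survey answers, however, take only a few values. They are usually modeled by passing each entry through a link function, which returns a distribution on a finite alphabet.

The binary case was introduced by Davenport et al. [7] and extended to non-uniform sampling in [4]. Consider a matrix of rank $r$ with entries bounded by $\gamma$, and the logit link. The estimator of [7] recovers the distribution of the responses at the slow rate $\gamma\sqrt{rM/n}$. Klopp, Lafond, Moulines and Salmon [13] obtained the fast rate $rM\log(M)/n$, for general alphabets and without knowledge of $r$. Their bound carries a factor $1/K_\gamma$, where $K_\gamma$ measures the smallest Fisher information over the parameter range. This factor is exponentially large in $\gamma$. For the logit link, the bound says nothing once $\gamma\ge\log(n/M)$, that is, once some responses may have probability $M/n$.

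Later works treated exponential families [14] and Lipschitz losses [2], and removed the logarithm [1]. All of them retain a curvature constant. In [15] the worst-case curvature is replaced by the curvature at the true matrix, which may be just as small. In [12] the curvature may tend to zero, under a signal strength condition that involves its inverse.

Two approaches avoid this constant, but each gives up something else. Entropy methods [21] lead to estimators that are not known to be computable in polynomial time. Singular value thresholding [5, 20] is tractable, but it controls the squared error of the probabilities. This loss is much weaker than the Kullback-Leibler divergence when some probabilities are small. To our knowledge, the best polynomial-time guarantee in Kullback-Leibler divergence for the logit model is, up to logarithms,
$$\min\Big(e^{\gamma}\,\frac{rM}{n},\ \gamma\sqrt{\frac{rM}{n}}\Big).$$

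In the present paper we give a polynomial-time estimator with error at most
$$\big[\bar c\,(1+\gamma/r)\big]^{5r}\,\frac{M\log n}{n},$$
where $\bar c$ is an absolute constant. For fixed rank, this is minimax optimal up to logarithms whenever $\gamma$ is at most a power of $\log n$. The bound of [13] has this property only for $\gamma=O(\log\log n)$. The improvement has two costs: the exponent grows with $r$, and an unknown sampling distribution must satisfy a condition different from that of [13].

The estimator first learns a partition of the matrix into a few blocks. On each block, every response has a roughly constant probability, outside a set of negligible mass. Log-concavity of the link then makes the curvature comparable to the noise variance, so the two cancel in a nuclear norm analysis of the block. The main new step is to find the partition with an error of the order of the fast rate.

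The paper is organized as follows. Section 2 states the upper and lower bounds, first for binary responses and then for larger alphabets. Section 3 describes the estimator and its computation. Section 4 contains the proofs.

### Notations

Matrices have size $m_1\times m_2$ with $m_1,m_2\ge2$. We put $d=m_1+m_2$, $M=m_1\vee m_2$ and $m=m_1\wedge m_2$, and we assume $n\ge d$. The nuclear, Frobenius and operator norms are $\|\cdot\|_{\sigma,1}$, $\|\cdot\|_{\sigma,2}$ and $\|\cdot\|_{\sigma,\infty}$. The largest absolute entry is $\|\cdot\|_\infty$. The max-norm $\|Z\|_{\max}$ is the infimum, over factorizations $Z=UV^\top$, of the largest row norm of $U$ times that of $V$.

The entrywise product is written $\circ$, and a scalar is identified with the corresponding constant matrix. For a set $E$ of entries, $\Theta(E)=\sum_{(k,l)\in E}\Theta_{kl}$. The letters $C,c,\bar c$ denote positive absolute constants.

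For a distribution $\Pi=(\pi_{kl})$ on the entries and two arrays $P,P'$ of probability vectors, let
$$\mathrm{KL}_\Pi(P,P')=\sum_{k,l}\pi_{kl}\sum_jP^j_{kl}\log\frac{P^j_{kl}}{P'^j_{kl}} .$$
We write $\mathrm{KL}$ when $\Pi$ is uniform, and $\mathrm{kl}(u,v)$ for the divergence between two Bernoulli laws.

Let $J,\kappa\ge1$. A family of nonnegative matrices is **$(J,\kappa)$-regular** if the rows can be divided into at most $J$ *types*, and likewise the columns, so that every matrix $\Theta$ of the family satisfies
$$\Theta_{kl}\le\kappa\,\Theta_{k'l},\qquad\Theta_{kl}\le\kappa\,\Theta_{kl'}$$
whenever $k,k'$ have the same type and $l,l'$ have the same type.

## 2. Main results

### 2.1. One-bit matrix completion

We observe i.i.d. pairs $(\omega_i,Y_i)_{i=1}^n$, where $\omega_i$ has law $\Pi$ and
$$\mathbb P(Y_i=j\mid\omega_i)=f^j(\bar X_{\omega_i}),\qquad j\in\{1,2\}.$$
As in [13], the link $f$ and a bound $\gamma\ge\|\bar X\|_\infty$ are known.

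**H1.** On $[-\gamma,\gamma]$, the functions $f^1,f^2$ are positive and differentiable, the functions $-\log f^j$ are convex, and $|(f^j)'|/f^j\le L_\gamma$.

This is the link assumption of [13], without its requirement on
$$K_\gamma=\tfrac18\inf_{|x|\le\gamma}\mathcal I(x),\qquad\text{where}\quad\mathcal I=\frac{((f^1)')^2}{f^1f^2}.$$

**H2.** The matrix $(\pi_{kl})$ is $(J_0,\kappa_0)$-regular.

Neither the types nor the constants in H2 need to be known. We will also refer to the condition
$$\pi_{kl}\ge\frac1{\mu\,m_1m_2}\quad\text{for all }k,l,\tag{1}$$
which is used in [13] and implies $\mathrm{KL}\le\mu\,\mathrm{KL}_\Pi$. Under (1), H2 holds in the following two cases.

- If $\pi_{kl}\le\nu/(m_1m_2)$, take $J_0=1$ and $\kappa_0=\mu\nu$.
- If $\Pi$ is a product distribution, group its marginals dyadically. This gives $\kappa_0=2$ and $J_0\le1+\log_2(\mu M)$, however active some users or items are.

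**Theorem 1.** *Assume H1 and H2, $\|\bar X\|_\infty\le\gamma$, and $\operatorname{rank}(\bar X)\le r$ with $r\ge1$. There is a polynomial-time estimator $\hat X$, depending only on $f$, $\gamma$ and the data, such that $\|\hat X\|_\infty\le\gamma$ and, with probability at least $1-1/n$,*
$$\mathrm{KL}_\Pi\big(f(\bar X),f(\hat X)\big)\le\kappa_0^{\bar c}J_0^5\,\Big[\bar c\Big(1+\frac{\gamma L_\gamma}{r}\Big)\Big]^{5r}\frac{M\log n}{n}.\tag{2}$$
*If $\Pi$ is known and satisfies (1), then H2 is not needed. In that case a variant of the estimator satisfies (2) with $\mathrm{KL}$ on the left and with $\mu$ in place of $\kappa_0^{\bar c}J_0^5$.*

*Proof.* See Section 4.2. ∎

A bound on the parameter itself follows.

**Corollary 2.** *Under the assumptions of Theorem 1 and (1), if $K_\gamma>0$, then with probability at least $1-1/n$,*
$$\frac{\|\hat X-\bar X\|_{\sigma,2}^2}{m_1m_2}\le\mu\,\kappa_0^{\bar c}J_0^5\,\Big[\bar c\Big(1+\frac{\gamma L_\gamma}{r}\Big)\Big]^{5r}\frac{M\log n}{K_\gamma\,n}.$$

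*Proof.* Lemma 10 below gives $\mathrm{kl}(f^1(x),f^1(x'))\ge K_\gamma(x-x')^2$. ∎

**Remark 1.** The main term in [13, Theorem 1] is proportional to $L_\gamma^2/K_\gamma$, and the resulting Frobenius bound is proportional to $L_\gamma^2/K_\gamma^2$. One may take $L_\gamma=1$ for the logit link and $L_\gamma=\gamma+1$ for the probit link. For fixed $r$ and $\gamma\ge1$, the factors that multiply $M/n$, apart from one logarithm, compare as follows.

| | Klopp et al. [13] | This paper |
|---|---|---|
| Logit, Kullback-Leibler | $e^{\gamma}$ | $\gamma^{5r}$ |
| Probit, Kullback-Leibler | $\gamma e^{\gamma^2/2}$ | $\gamma^{10r}$ |
| Logit, Frobenius | $e^{2\gamma}$ | $\gamma^{5r}e^{\gamma}$ |
| Probit, Frobenius | $e^{\gamma^2}$ | $\gamma^{10r}e^{\gamma^2/2}$ |

The second term in [13], of order $\sqrt{\log(d)/n}$, is absent from (2). The rank may also grow. For the logit link with $\gamma=O(\log n)$ and $r=o(\log n)$, the factor $[\bar c(1+\gamma/r)]^{5r}$ is $n^{o(1)}$.

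**Remark 2.** The bound of [13] remains better when $r$ is large compared with $\gamma L_\gamma$. It also covers unknown distributions that satisfy (1) and have bounded marginals but violate H2. The estimator of [13], computed on half of the sample, can be added to the candidates in the last step of Section 3. By (7), our loss is then at most three times its loss, plus $C(1+\gamma L_\gamma)\log(n)/n$.

### 2.2. Minimax lower bounds for one-bit matrix completion

To judge these bounds, we record a version of the lower bound of [13] that keeps track of the Fisher information. The argument is standard. Let $\mathcal F(r,\gamma)$ be the set of matrices of rank at most $r$ with entries in $[-\gamma,\gamma]$.

**Theorem 3.** *Assume H1, with $f$ non-constant and $\gamma L_\gamma\ge1$. Let $\Pi$ be uniform and $1\le r\le m$. For every $x\in[-\gamma,\gamma]$,*
$$\inf_{\hat X}\sup_{\bar X\in\mathcal F(r,\gamma)}\mathbb E\,\frac{\|\hat X-\bar X\|^2_{\sigma,2}}{m_1m_2}\ge c\min\Big(\frac1{L_\gamma^2},\frac{rM}{n\,\mathcal I(x)}\Big),$$
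$$\inf_{\hat P}\sup_{\bar X\in\mathcal F(r,\gamma)}\mathbb E\,\mathrm{KL}\big(f(\bar X),\hat P\big)\ge c\min\Big(\frac{\mathcal I(x)}{L_\gamma^2},\frac{rM}{n}\Big).$$

*Proof.* See Section 4.4. ∎

For the logit and probit links with $\gamma\ge1$, apply the second bound to $\mathcal F(r,1)$ with $x=0$. It gives $c\min(1,rM/n)$. In the first bound, a minimizer of $\mathcal I$ gives $c\min\big(L_\gamma^{-2},\,rM/(nK_\gamma)\big)$. Thus, for fixed rank and $n\ge rML_\gamma^2/K_\gamma$, Corollary 2 is optimal up to $\log n$ and a polynomial in $\gamma L_\gamma$. The corresponding gap in [13] is the exponential factor $L_\gamma^2/K_\gamma$.

### 2.3. Extension to multi-class problems

All our upper bounds derive from a result on a *dichotomy*. By this we mean a binary model in which some observations carry no response. Let $(\omega_i,Y_i)$ be i.i.d. with $Y_i\in\{+,-,0\}$, and suppose that
$$P^\pm_{kl}=\mathbb P\big(\omega_i=(k,l),\,Y_i=\pm\big)\qquad\text{satisfy}\qquad P^+=(P^++P^-)\circ g(\bar X).$$
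Here $\bar X$ has entries in a known compact interval $I$, and $g:I\to(0,1)$ is a known differentiable function. We assume that $\log g$ and $\log(1-g)$ are concave, and that each has oscillation at most $H$ on $I$. The loss of a matrix $Z$ with entries in $I$ is
$$\mathcal D(Z)=\sum_{k,l}(P^+_{kl}+P^-_{kl})\,\mathrm{kl}\big(g(\bar X_{kl}),g(Z_{kl})\big).$$

**Theorem 4.** *Assume that $(P^+,P^-)$ is $(J,\kappa)$-regular and that $\operatorname{rank}(\bar X)\le r$ with $r\ge1$. The estimator $\hat X$ of Section 3 depends only on $g$, $I$ and the data. With probability at least $1-n^{-2}$,*
$$\mathcal D(\hat X)\le C\kappa^{C}J^4\,(Jr^2+H)\,\frac{d\log n}{n}.$$

*Proof.* See Section 4.1. ∎

Now let $Y_i$ take values in $\{1,\dots,p\}$, with conditional law $f(\bar{\mathcal X}_{\omega_i})$. The tensor $\bar{\mathcal X}=(\bar X^1,\dots,\bar X^q)$ has slices in $\mathcal F(r,\gamma)$, with $r\ge1$. We consider two classes of links.

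**H3.** The classes are the leaves of a rooted binary tree with $q=p-1$ internal nodes. The response is generated by walking down from the root and turning left at node $u$ with probability $g_u(x_u)$. Each pair $(g_u,1-g_u)$ satisfies H1.

Such links have the product form assumed in [13]. They include the conditional logistic link implemented there. For that link $L_\gamma=1$, while the curvature constant of [13] is at most $e^{-q\gamma}$, as one sees by varying the last coordinate near $(\gamma,\dots,\gamma)$.

**Theorem 5.** *Assume H2 and H3. There is a polynomial-time estimator $\hat{\mathcal X}$, depending only on $f$, $\gamma$ and the data, such that with probability at least $1-q/n$,*
$$\mathrm{KL}_\Pi\big(f(\bar{\mathcal X}),f(\hat{\mathcal X})\big)\le\kappa_0^{\bar c}J_0^5\,\Big[\bar c\Big(1+\frac{\gamma L_\gamma}{r}\Big)\Big]^{5qr}\frac{M\log n}{n}.$$

*Proof.* See Section 4.2. ∎

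Both the product form and the convexity can be exchanged for smoothness.

**H4.** The functions $f^j$ are positive and smooth. For all $x\in[-\gamma,\gamma]^q$, all directions $h$ with $\|h\|_\infty\le1$ and all integers $s\ge1$,
$$|\partial_h^sf^j(x)|\le s!\,L_\gamma^s\,f^j(x).$$

The softmax link satisfies H4 with $L_\gamma=8$. Indeed, for complex $|z|\le1/2$ one has $|f^j(x+zh)|\le e\,f^j(x)/\cos(1/2)\le4f^j(x)$, and Cauchy's estimate applies.

**Theorem 6.** *Assume H2 and H4. There is a polynomial-time estimator $\hat P$ of the response probabilities such that, with probability at least $1-p/n$,*
$$\mathrm{KL}_\Pi\big(f(\bar{\mathcal X}),\hat P\big)\le p\,\kappa_0^{\bar c}J_0^5\,\big[\bar c(1+\gamma L_\gamma)\big]^{7qr}\,\frac{M(\log n)^{2qr+1}}{n}.$$

*Proof.* See Section 4.3. ∎

## 3. Implementation

We describe the estimator of Theorem 4. By Lemma 10, $g$ is constant or strictly monotone. In the first case every estimator has zero loss, so we assume the second.

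Steps 1 and 2 use tuning parameters $(J,\kappa,r)$, which Step 3 selects. With absolute constants $C_0,C_1$ fixed in the proofs, put
$$\tau=C_0\log n,\quad\delta=\log(4\kappa),\quad\beta=4(4\kappa)^4,\quad\Lambda=16\kappa\beta^2,\quad\bar r=J(r+1).$$
From the first half of the sample, cut $3J^2$ consecutive batches whose sizes are independent Poisson variables of mean $n/(12J^2)$. Each batch gives two matrices $N^+,N^-$, which count the responses $+$ and $-$ at each entry.

A *row test* is a vector $\psi\in[0,1]^{m_2}$ together with a sign. *Measuring* it on a batch gives every row $k$ the score
$$\hat s_k=(N^\pm\psi)_k+\tau.$$
The *distance* between rows $k$ and $k'$ is the maximum of $|\log(\hat s_k/\hat s_{k'})|$ over all tests measured so far. It is a pseudo-metric, which starts at zero and can only increase. Column tests and column distances are defined in the same way.

**Step 1: partition.** Repeat the following round, at most $J^2$ times.

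1. Choose greedily a maximal set of rows at pairwise distances greater than $\delta$. Attach every row to a chosen row within distance $\delta$. This defines the *row cells*. Do the same for the columns. A *block* is a product $Q=A\times B$ of a row cell and a column cell, and we write $D=|A|+|B|$.

2. Take a new batch. For each block and each sign, with $N$ the restriction of $N^\pm$ to $Q$, put
$$\theta=\frac{N(Q)+D\tau}{|Q|},\qquad\lambda=3\sqrt{\beta\theta D\tau},\qquad h_1=2\beta^2\theta,\qquad h_0=\frac{\theta}{8\beta^2}.$$
Look for unusually dense and unusually sparse regions by computing
$$\begin{aligned}Z^\uparrow&\in\arg\max_{Z\in[0,1]^Q}\ \langle N-h_1,Z\rangle-\lambda\|Z\|_{\sigma,1},\\ Z^\downarrow&\in\arg\max_{Z\in[0,1]^Q}\ \langle h_0-N,Z\rangle-\lambda\|Z\|_{\sigma,1}.\end{aligned}\tag{3}$$

3. Take another new batch. For both signs, measure the row tests $\mathbf 1_B$ and the column tests $\mathbf 1_A$ of all cells. Also measure, as row tests, all rows of all the matrices (3), extended by zero.

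4. If every cell has diameter at most $4\delta$ for the updated distances, stop. Return the blocks and their values $\theta^+,\theta^-$.

The run is abandoned if the batches do not fit in the half-sample, if more than $J$ row cells or column cells appear, or if no round stops. It then returns any matrix with entries in $I$.

**Step 2: estimation on a block.** Take a new batch and fix a block $Q$. After exchanging the labels $\pm$ and changing the sign of the parameter if necessary, we may assume that $\theta^+\le\theta^-$ and that $g$ is increasing. Put
$$\rho=\frac{\theta^+}{\theta^-},\qquad I_Q=\Big\{x\in I:\ \frac{\rho}{\Lambda^2}\le\frac{g(x)}{1-g(x)}\le\Lambda^2\rho\Big\}.$$
If $I_Q$ is empty, let $\hat Z$ be constant on $Q$, equal to the endpoint of $I$ whose odds are closest to $\rho$.

Otherwise $I_Q$ is an interval, with midpoint $x_0$ and length $w$. Let $G$ be a primitive of $g$, and define
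$$F(Z)=\sum_{(k,l)\in Q}\big[(N^+_{kl}+N^-_{kl})\,G(Z_{kl})-N^+_{kl}Z_{kl}\big],\qquad\lambda'=C_1\kappa^{C_1}\sqrt{\bar r\,\theta^+D\tau}.$$
The estimate on $Q$ is
$$\hat Z\in\arg\min\Big\{F(Z)+\lambda'\|Z-x_0\|_{\sigma,1}:\ Z\in I_Q^{\,Q},\ \|Z-x_0\|_{\max}\le w\sqrt{\bar r}\Big\}.\tag{4}$$

**Step 3: selection.** Run Steps 1 and 2 for all triples $(J,\kappa,r)$ of powers of two in $[1,2n]$. Let $\hat X$ be the output with the largest likelihood on the second half of the sample.

The procedure solves polynomially many convex programs, each with a semidefinite representable feasible set and penalty. The proofs allow additive errors $\tau$ in (3) and $w$ in (4). After rescaling $I_Q$ to unit length, this is an inverse polynomial relative accuracy. The number of arithmetic operations and evaluations of $g$ and $g^{-1}$ is therefore at most $n^C$, whatever the rank and the interval $I$. We have not optimized the constants or tested the procedure numerically.

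Several ingredients come from earlier work. Refining a partition until no test detects an irregularity is the scheme behind algorithmic regularity lemmas [9]. Their additive guarantee is not sufficient here. Programs like (3) are used to find planted dense submatrices [6]. The function $F$ is the matching loss of [3]. Controlling squared errors through the max-norm and a spectral bound is an idea of [11], and the rest of the analysis of (4) follows the usual nuclear norm argument, as in [13].

## 4. Proofs of main results

### 4.1. Proof of Theorem 4

In this subsection, $a\lesssim b$ means $a\le C\kappa^Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

*Proof.* Since $\mathcal D\le H$, we may assume that $n$ exceeds an absolute constant and that $\kappa\le n$. We may also assume $J,r\le d$. Rounding the three parameters up to powers of two changes only the constants. Consider the run with these values.

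The batches fit in the half-sample, except with probability $e^{-cn}$. We may therefore analyze them as if they were cut from an infinite sample. All counts are then independent Poisson variables, with means
$$\Theta^\pm=\frac{n}{12J^2}\,P^\pm .$$
The pair $(\Theta^+,\Theta^-)$ is $(J,\kappa)$-regular.

In the proofs of Lemmas 8 and 9 we apply Lemma 7 at most $Cn^5$ times. Each application concerns a new batch, conditionally on the earlier ones. All the resulting inequalities hold together with probability at least $1-Cn^{-5}$, and both lemmas are stated on this event.

By Lemma 8, the run returns at most $J$ row cells and $J$ column cells. Hence
$$\sum_QD\le Jd.\tag{5}$$
Sum the bound of Lemma 9 over the blocks, use (5), and multiply by $12J^2/n$. This shows that the output $\hat Z$ of the run satisfies
$$\mathcal D(\hat Z)\lesssim J^4(Jr^2+H)\,\frac{d\log n}{n}.\tag{6}$$

It remains to analyze Step 3. Fix a candidate $Z$, and let $U$ be the log-likelihood ratio of $\bar X$ against $Z$ for one new observation, with $U=0$ if $Y=0$. Then
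$$|U|\le H,\qquad\mathbb EU=\mathcal D(Z),\qquad\mathbb Ee^{-U}=1.$$
For $u\le H$ we have $u^2\le(2+H)(e^{-u}-1+u)$, so $\mathbb EU^2\le(2+H)\mathcal D(Z)$.

Apply Bernstein's inequality and a union bound over the candidates. With probability at least $1-n^{-3}$, each empirical mean of $U$ is within $\mathcal D(Z)/2+C(1+H)\log(n)/n$ of $\mathcal D(Z)$. Since $\hat X$ minimizes this empirical mean,
$$\mathcal D(\hat X)\le3\min_Z\mathcal D(Z)+C(1+H)\frac{\log n}{n},\tag{7}$$
where the minimum is over the candidates. Together with (6), this proves the theorem. ∎

**Lemma 7.** *Let $N$ have independent Poisson entries with means $\Theta$, and let $W$ be a fixed matrix with entries in $[0,1]$. Let $v$ be the largest row or column sum of $W\circ W\circ\Theta$. If $C_0$ is large enough, then with probability at least $1-n^{-10}$,*
$$\tfrac12\big(\langle\Theta,W\rangle+\tau\big)\le\langle N,W\rangle+\tau\le2\big(\langle\Theta,W\rangle+\tau\big),\tag{8}$$
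$$\|W\circ(N-\Theta)\|_{\sigma,\infty}\le\sqrt{v\tau}+\tau.\tag{9}$$

*Proof.* We use the matrix Bernstein inequality [18, Theorem 1.6]. Let $S_i$ be independent centered $m_1\times m_2$ matrices of operator norm at most one. If $\sum_i\mathbb ES_iS_i^\top$ and $\sum_i\mathbb ES_i^\top S_i$ have norm at most $v$, then
$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|_{\sigma,\infty}>t\Big)\le d\exp\Big(-\frac{t^2}{2v+2t/3}\Big).$$
A Poisson variable is a limit in law of sums of independent Bernoulli variables. Hence the same bound holds for $W\circ(N-\Theta)$. For $t=\sqrt{v\tau}+\tau$, the right side is at most $de^{-\tau/2}$, which gives (9).

For (8), apply the scalar case to $\langle N-\Theta,W\rangle$ with $t=(\langle\Theta,W\rangle+\tau)/2$. The variance is at most $2t$, so the probability of a deviation larger than $t$ is at most $2e^{-\tau/10}$. ∎

The next lemma is the main step. Call a set $E\subset A\times B$ *simple* if the section $\{l:(k,l)\in E\}$ depends on $k\in A$ only through the type of $k$. Unions of simple sets are simple. The indicator matrix of a simple set has rank at most $J$, so
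$$\|\mathbf 1_E\|_{\sigma,1}\le\sqrt{J|E|}.\tag{10}$$

**Lemma 8.** *Step 1 stops, with at most $J$ row cells and $J$ column cells. For each returned block $Q$ and each sign, there is a simple set $E^\pm\subset Q$, determined by $\Theta^\pm$, the types and the output of Step 1, such that*
$$\theta^\pm/\Lambda\le\Theta^\pm_{kl}\le\Lambda\theta^\pm\quad\text{on }Q\setminus E^\pm,\qquad\Theta^\pm(E^\pm)+\theta^\pm|E^\pm|\lesssim JD\tau.$$

*Proof.* **Termination.** By (8), every measured score $\hat s_k$ is within a factor two of
$$s_k=(\Theta^\pm\psi)_k+\tau.$$
Rows of the same type satisfy $s_k\le\kappa s_{k'}$. Each type therefore has diameter at most $\delta$ at all times. The rows chosen in item 1 thus have distinct types, so there are at most $J$ row cells. The same holds for the columns.

Call two types *separated* if every member of one is at distance greater than $2\delta$ from every member of the other. Since distances only increase, separated types stay separated.

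Suppose that a round does not stop. Then some cell has two members whose distance was at most $2\delta$ before the round and exceeds $4\delta$ after it. Their types are distinct and were not separated before the round. By the triangle inequality, they are separated after it. There are at most $J(J-1)<J^2$ pairs of row types or of column types, so some round stops.

**Consequences of stopping.** Consider the round that stops. For each of its tests, two members $k,k'$ of a cell satisfy
$$s_k\le4e^{4\delta}s_{k'}=\beta s_{k'}.\tag{11}$$
In particular, $s_k$ is within a factor $\beta$ of its average over the cell.

Fix a block $Q=A\times B$ and a sign. Drop the sign, and restrict all matrices to $Q$. By (8), $\theta|Q|$ is within a factor two of $\Theta(Q)+D\tau$. If $\Theta(Q)<2\beta D\tau$, the lemma holds with $E=Q$. Assume from now on that $\Theta(Q)\ge2\beta D\tau$.

Applying (11) to the tests $\mathbf 1_B$ and $\mathbf 1_A$ gives, for $k\in A$ and $l\in B$,
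$$\sum_{l'\in B}\Theta_{kl'}\le2\beta\theta|B|,\qquad\frac{\theta|A|}{8\beta}\le\sum_{k'\in A}\Theta_{k'l}\le2\beta\theta|A|.\tag{12}$$
For the lower bound, the column sum is at least $\Theta(Q)/(\beta|B|)-\tau\ge\Theta(Q)/(2\beta|B|)$, and $\theta|Q|\le4\Theta(Q)$.

The definition of $\theta$ gives $\tau\le\theta D$. Hence (9) and (12) show that the batch used in (3) satisfies
$$\|N-\Theta\|_{\sigma,\infty}\le\sqrt{2\beta\theta D\tau}+\tau\le\lambda.\tag{13}$$

Let $\psi$ be a row of $Z^\uparrow$ or $Z^\downarrow$. By (12), the average of $(\Theta\psi)_{k'}$ over $k'\in A$ lies between $\theta\|\psi\|_1/(8\beta)$ and $2\beta\theta\|\psi\|_1$. Since $\psi$ was measured, (11) gives
$$h_0\|\psi\|_1-\tau\le(\Theta\psi)_k\le h_1\|\psi\|_1+\beta\tau\qquad\text{for all }k\in A.$$
For each $k$, apply this to the $k$-th rows of $Z^\uparrow$ and $Z^\downarrow$. Summing over $k$ yields
$$\langle\Theta-h_1,Z^\uparrow\rangle\le\beta D\tau,\qquad\langle h_0-\Theta,Z^\downarrow\rangle\le D\tau.\tag{14}$$

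Now take any $Z\in[0,1]^Q$. By (13), the optimality of $Z^\uparrow$, and (13) again,
$$\begin{aligned}\langle\Theta-h_1,Z\rangle-2\lambda\|Z\|_{\sigma,1}&\le\langle N-h_1,Z\rangle-\lambda\|Z\|_{\sigma,1}\\&\le\langle N-h_1,Z^\uparrow\rangle-\lambda\|Z^\uparrow\|_{\sigma,1}\\&\le\langle\Theta-h_1,Z^\uparrow\rangle.\end{aligned}$$
The same argument applies to $Z^\downarrow$. With (10) and (14), every simple set $E$ therefore satisfies
$$\max\big\{\Theta(E)-h_1|E|,\ h_0|E|-\Theta(E)\big\}\le\beta D\tau+6\sqrt{\beta JD\tau\,\theta|E|}.\tag{15}$$

**The exceptional set.** Let $E^\uparrow$ consist of the entries $(k,l)\in Q$ such that $\Theta_{k'l}>2\kappa h_1$ for some $k'\in A$ of the same type as $k$. Define $E^\downarrow$ in the same way, with the condition $\Theta_{k'l}<h_0/(2\kappa)$. Both sets are simple. Outside their union, $\theta/\Lambda\le\Theta_{kl}\le\Lambda\theta$.

By regularity, $\Theta>2h_1\ge\theta$ on $E^\uparrow$. So $x=\Theta(E^\uparrow)$ satisfies $\theta|E^\uparrow|\le x$ and, by (15),
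$$x/2\le\beta D\tau+6\sqrt{\beta JD\tau\,x}.$$
Similarly, $\Theta<h_0/2\le\theta$ on $E^\downarrow$. So $y=\theta|E^\downarrow|$ satisfies $\Theta(E^\downarrow)\le y$ and
$$y/(16\beta^2)\le\beta D\tau+6\sqrt{\beta JD\tau\,y}.$$
Solving these inequalities gives $x+y\lesssim JD\tau$. Take $E=E^\uparrow\cup E^\downarrow$. ∎

**Lemma 9.** *If $C_1$ is large enough, then on each block $Q$,*
$$\sum_{(k,l)\in Q}(\Theta^+_{kl}+\Theta^-_{kl})\,\mathrm{kl}\big(g(\bar X_{kl}),g(\hat Z_{kl})\big)\lesssim(J^2r^2+JH)\,D\tau.$$

*Proof.* We use the conventions of Step 2, so $\rho\le1$ and $g$ is increasing. Let $E=E^+\cup E^-$ and $S=Q\setminus E$.

**Exceptional entries.** By Lemma 8,
$$\begin{aligned}\theta^+|E|&\le\theta^+|E^+|+\theta^-|E^-|,\\ \Theta^+(E)&\le\Theta^+(E^+)+\Lambda\theta^+|E|,\\ \rho\,\Theta^-(E)&\le\Theta^-(E^-)+\Lambda\theta^+|E|.\end{aligned}$$
Consequently
$$\theta^+|E|+\Theta^+(E)+\rho\,\Theta^-(E)\lesssim JD\tau.\tag{16}$$

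The loss at one entry equals
$$\Theta^+\log\frac{g(\bar X)}{g(\hat Z)}+\Theta^-\log\frac{1-g(\bar X)}{1-g(\hat Z)}.$$
The first logarithm is at most $H$. If the odds of $g(\hat Z)$ are at most $\Lambda^2\rho$, then so is the second logarithm. Otherwise $I_Q$ is empty and $\hat Z$ is the left endpoint of $I$, so the second logarithm is nonpositive.

By (16), the total loss on $E$ is $\lesssim(1+H)JD\tau$. We may thus assume that $S$ is not empty. On $S$, the odds of $g(\bar X)$ equal $\Theta^+/\Theta^-$. By Lemma 8, the entries of $\bar X$ on $S$ therefore belong to $I_Q$.

**The link on $I_Q$.** On this interval, $g\asymp\rho$ and $1-g\asymp1$. Put $a=\inf_{I_Q}g'$. Lemma 10 and the mean value theorem give
$$g'\asymp a\ \text{ on }I_Q,\qquad aw\lesssim\rho.\tag{17}$$

**A feasible point.** Let $Z^*$ equal $\bar X$ on $S$ and $x_0$ on $E$. On the rows of one type, $Z^*-x_0$ is obtained from $\bar X-x_0$ by setting some columns to zero. Hence $Z^*-x_0$ has rank at most $\bar r$.

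Every matrix satisfies $\|Z\|_{\max}\le\sqrt{\operatorname{rank}Z}\,\|Z\|_\infty$; see [16]. So $Z^*$ is feasible in (4). Put $\Delta=\hat Z-Z^*$. Then $\|\Delta\|_\infty\le w$ and
$$\|\Delta\circ\Delta\|_{\sigma,1}\le\|\Delta\|_{\max}\|\Delta\|_{\sigma,1}\le2w\sqrt{\bar r}\,\|\Delta\|_{\sigma,1}.\tag{18}$$
For the first inequality, expand one factor in its singular value decomposition and use
$$(UV^\top)\circ(xy^\top)=(\operatorname{diag}(x)U)(\operatorname{diag}(y)V)^\top.$$

**A lower bound on $F(\hat Z)-F(Z^*)$.** The summand of $F$ at an entry has derivative $N^-g-N^+(1-g)$. Its second derivative on $I_Q$ is at least $aN^-$. Define
$$\Xi=\mathbf 1_S\circ\big(N^-\circ g(\bar X)-N^+\circ(1-g(\bar X))\big).$$
Use Taylor's formula on $S$ and the bound on the first derivative on $E$. This gives
$$F(\hat Z)-F(Z^*)\ge\langle\Xi,\Delta\rangle+\frac a2\sum_SN^-_{kl}\Delta_{kl}^2-w\big(N^+(E)+\Lambda^2\rho N^-(E)\big).\tag{19}$$

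The set $E$ is independent of the batch used in Step 2, so Lemma 7 applies to each term of (19).

- The matrix $\Xi$ is centered, because $\Theta^-\circ g(\bar X)=\Theta^+\circ(1-g(\bar X))$. Apply (9) to its two parts and use $\tau\le\theta^+D$. This gives
$$\|\Xi\|_{\sigma,\infty}\lesssim\sqrt{\rho^2\theta^-D\tau}+\sqrt{\theta^+D\tau}+\tau\lesssim\sqrt{\theta^+D\tau}.$$

- By (9), $\|\mathbf 1_S\circ(N^--\Theta^-)\|_{\sigma,\infty}\lesssim\sqrt{\theta^-D\tau}$. With (17) and (18),
$$a\Big|\sum_S(N^-_{kl}-\Theta^-_{kl})\Delta_{kl}^2\Big|\lesssim\rho\sqrt{\bar r\theta^-D\tau}\,\|\Delta\|_{\sigma,1}\le\sqrt{\bar r\theta^+D\tau}\,\|\Delta\|_{\sigma,1}.$$

- By (8) and (16), the last term of (19) has absolute value $\lesssim wJD\tau$.

Moreover $\Theta^-\ge\theta^-/\Lambda$ on $S$, while (16) and (17) give
$$a\theta^-\sum_E\Delta_{kl}^2\le a\theta^-w^2|E|\lesssim w\theta^+|E|\lesssim wJD\tau.$$
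None of the implied constants depends on $C_1$. For $C_1$ large enough, we conclude that
$$F(\hat Z)-F(Z^*)\ge\frac{a\theta^-}{2\Lambda}\|\Delta\|_{\sigma,2}^2-\lambda'\|\Delta\|_{\sigma,1}-C\kappa^CwJD\tau.\tag{20}$$

**Conclusion.** Let $\Delta^\perp$ be obtained by projecting $\Delta$, on both sides, onto the orthogonal complements of the singular spaces of $Z^*-x_0$. The nuclear norms of $Z^*-x_0$ and $\Delta^\perp$ add. The matrix $\Delta-\Delta^\perp$ has rank at most $2\bar r$ and Frobenius norm at most $\|\Delta\|_{\sigma,2}$. Therefore
$$\|\hat Z-x_0\|_{\sigma,1}-\|Z^*-x_0\|_{\sigma,1}\ge\|\Delta\|_{\sigma,1}-2\sqrt{2\bar r}\,\|\Delta\|_{\sigma,2}.$$
Combining this with (20) and the optimality of $\hat Z$ gives
$$a\theta^-\|\Delta\|^2_{\sigma,2}\lesssim\lambda'\sqrt{\bar r}\,\|\Delta\|_{\sigma,2}+wJD\tau.$$
Solve this quadratic inequality and multiply by $a/\rho$. By (17),
$$\frac{a^2\theta^-}{\rho}\|\Delta\|_{\sigma,2}^2\lesssim\frac{\lambda'^2\bar r}{\theta^+}+\frac{aw}{\rho}JD\tau\lesssim\bar r^2D\tau.$$
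The right side involves neither the slope $a$ nor the odds $\rho$.

Finally, $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. By (17), the loss at an entry of $S$ is therefore $\lesssim\theta^-a^2\Delta_{kl}^2/\rho$. Summing over $S$ completes the proof. ∎

The first part of the next lemma is a basic property of bi-log-concave functions; compare [8].

**Lemma 10.** *Let $g:I\to(0,1)$ be differentiable, with $\log g$ and $\log(1-g)$ concave.*

*(i) Either $g$ is constant, or $g'$ never vanishes. If $g'>0$, then for $x<x'$,*
$$\frac{1-g(x')}{1-g(x)}\le\frac{g'(x')}{g'(x)}\le\frac{g(x')}{g(x)}.$$

*(ii) Let $\mathcal I=g'^2/(g(1-g))$ and*
$$\mathsf h^2(x,x')=\big(\sqrt{g(x)}-\sqrt{g(x')}\big)^2+\big(\sqrt{1-g(x)}-\sqrt{1-g(x')}\big)^2.$$
*Then $\mathsf h^2(x,x')\le\mathrm{kl}(g(x),g(x'))$ and*
$$\tfrac18(x-x')^2\inf_{[x,x']}\mathcal I\le\mathsf h^2(x,x')\le\tfrac14(x-x')^2\sup_{[x,x']}\mathcal I.$$

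*Proof.* The function $g'/g$ is nonincreasing, and $g'/(1-g)$ is nondecreasing. Both have the sign of $g'$, so this sign is constant. The two monotonicity properties give the two inequalities in (i).

For (ii), the squared Hellinger distance is at most the Kullback-Leibler divergence [19, Section 2.4]. Let $\varphi=\arcsin\sqrt g$, which is monotone with $|\varphi'|=\sqrt{\mathcal I}/2$. With $t=|\varphi(x)-\varphi(x')|\le\pi/2$, we have $\mathsf h^2=4\sin^2(t/2)\in[t^2/2,\,t^2]$. ∎

### 4.2. Proof of Theorem 1 and Theorem 5

*Proof.* Let $X\in\mathcal F(r,\gamma)$. Its rows lie in the sup-norm ball of radius $\gamma$ of a space of dimension at most $r$. By the volume bound for coverings, for any $s>0$ they can be divided into at most
$$(1+4\gamma/s)^r\tag{21}$$
sets of sup-norm diameter at most $s$. The same holds for its columns.

Assume H3. Apply (21) to each slice with $s=r/L_\gamma$. Take the common refinement of these partitions and of those in H2. This gives at most
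$$J=J_0(1+4\gamma L_\gamma/r)^{qr}$$
types. Replacing a row or a column by another of the same type changes each factor $g_u$ or $1-g_u$ by a factor at most $e^r$.

Fix a node $u$. Label an observation $+$ or $-$ if its path turns left or right at $u$, and label it $0$ if its path avoids $u$. This is a dichotomy with link $g_u$, parameter $\bar X^u$, interval $I=[-\gamma,\gamma]$ and $H=2\gamma L_\gamma\le J$.

Each $P^\pm_{kl}$ equals $\pi_{kl}$ times a product of at most $q$ of the factors above. So the pair $(P^+,P^-)$ is $(J,\kappa_0e^{qr})$-regular. Theorem 4 gives an estimator $\hat X^u$ whose loss $\mathcal D_u$ satisfies
$$\mathcal D_u\le C(\kappa_0e^{qr})^CJ^5r^2\,\frac{d\log n}{n}$$
with probability at least $1-n^{-2}$.

The chain rule for the Kullback-Leibler divergence gives
$$\mathrm{KL}_\Pi\big(f(\bar{\mathcal X}),f(\hat{\mathcal X})\big)=\sum_u\mathcal D_u.$$
Since $d\le2M$ and $qr^2\le C^{qr}$, Theorem 5 follows. The first assertion of Theorem 1 is the case $q=1$.

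Suppose now that $q=1$ and that $\Pi$ is known and satisfies (1). Keep the label of an observation at $(k,l)$ with probability $1/(\mu m_1m_2\pi_{kl})$, and replace it by $0$ otherwise. Then
$$P^+=\frac{f^1(\bar X)}{\mu m_1m_2},\qquad P^-=\frac{f^2(\bar X)}{\mu m_1m_2},\qquad\mathcal D=\frac{\mathrm{KL}}{\mu}.$$
The argument above applies with $J_0=\kappa_0=1$. ∎

### 4.3. Proof of Theorem 6

*Proof.* We apply Theorem 4 to each class against the others, with the identity as the link. To obtain a low-rank parameter we use piecewise polynomial approximation, as in [20].

Apply (21) to each slice with $s=1/(4L_\gamma)$. This divides the rows, and the columns, into at most $J_1=(1+16\gamma L_\gamma)^{qr}$ groups. Put $\eta=n^{-3}$ and $t=\lceil3\log_2n\rceil$, and fix a class $j$.

In each product of a row group and a column group, choose one entry. All the vectors $\bar{\mathcal X}_{kl}$ in that product are within sup-norm distance $1/(2L_\gamma)$ of the chosen one. Let $T_{kl}$ be the value at $\bar{\mathcal X}_{kl}$ of the Taylor polynomial of $f^j$ of degree $t$ about the chosen vector. By H4,
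$$|T_{kl}-f^j(\bar{\mathcal X}_{kl})|\le2^{-t-1}\le\eta/2.$$
Put $\tilde X=\eta+(1-2\eta)T$. Its entries lie in $I=[\eta/2,1-\eta/2]$ and are within $2\eta$ of those of $f^j(\bar{\mathcal X})$.

Factorize each slice with inner dimension $r$. For a fixed column $l$ and for $k$ in a fixed row group, $\tilde X_{kl}$ is a polynomial of degree at most $t$ in the $qr$ factor coordinates of row $k$. Hence
$$\operatorname{rank}(\tilde X)\le J_1(t+1)^{qr}.$$

By H4 with $s=1$, both $f^j$ and $1-f^j=\sum_{j'\ne j}f^{j'}$ change by a factor at most $e^{1/4}$ when a row or a column is replaced by another of its group. Also, the two ratios
$$\frac{\tilde X}{\eta+(1-2\eta)f^j},\qquad\frac{1-\tilde X}{\eta+(1-2\eta)(1-f^j)}$$
lie in $[1/2,3/2]$. So the pair $(\pi\circ\tilde X,\ \pi\circ(1-\tilde X))$ is $(J_0J_1,4\kappa_0)$-regular.

Label an observation $+$ if $Y_i=j$, and $-$ otherwise. The law of these data is within total variation distance $2n\eta$ of the dichotomy with parameter $\tilde X$ and link $g(x)=x$ on $I$. This link satisfies the concavity conditions, with $H\le C\log n$. Moreover,
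$$|\mathrm{kl}(u,v)-\mathrm{kl}(u',v)|\le C\eta\log n\qquad\text{if }|u-u'|\le2\eta\text{ and }v\in I.$$
Theorem 4 thus gives a matrix $\hat X^j$ such that, with probability at least $1-3n^{-2}$,
$$\sum_{k,l}\pi_{kl}\,\mathrm{kl}\big(f^j(\bar{\mathcal X}_{kl}),\hat X^j_{kl}\big)\le C\kappa_0^CJ_0^5J_1^7(t+1)^{2qr}\,\frac{d\log n}{n}.$$

Set $\hat P^j=\hat X^j/\sum_{j'}\hat X^{j'}$, entry by entry. Using $\log z\le z-1$, at each entry we have
$$\sum_jf^j\log\frac{f^j}{\hat P^j}\le\sum_j\Big(f^j\log\frac{f^j}{\hat X^j}-f^j+\hat X^j\Big)\le\sum_j\mathrm{kl}(f^j,\hat X^j).$$
Summing over the entries and taking a union bound over the classes proves the theorem. ∎

### 4.4. Proof of Theorem 3

*Proof.* We use Assouad's method [19]. Assume without loss of generality that $m_1=M$, and put
$$\varepsilon^2=\min\Big(\frac1{L_\gamma^2},\frac{rM}{n\,\mathcal I(x)}\Big).$$
Let $c_1\in(0,1]$ be a small absolute constant. Since $\varepsilon\le1/L_\gamma\le\gamma$, there is $x'\in[-\gamma,\gamma]$ with $|x-x'|=c_1\varepsilon$.

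By H1 and Lemma 10(i), $\mathcal I$ varies by a factor at most $e^4$ between $x$ and $x'$. By Lemma 10(ii), $\mathsf h^2(x,x')$ is therefore within absolute constant factors of $c_1^2\varepsilon^2\mathcal I(x)$.

Divide the columns into $r$ groups of size at most $2m/r$. Consider the $2^{rM}$ matrices that are constant, equal to $x$ or $x'$, on each product of a row and a group. They have at most $r$ distinct columns, so they belong to $\mathcal F(r,\gamma)$.

If two of them differ on a single such product, the squared Hellinger distance between the laws of the samples is at most
$$\frac{2n}{rM}\,\mathsf h^2(x,x')\le Cc_1^2.$$
For $c_1$ small enough, their total variation distance is then at most $1/2$.

Fix an entry and any estimate of it. Its squared errors under $x$ and $x'$ add up to at least $(x-x')^2/2$. Its Kullback-Leibler losses add up to at least $\mathsf h^2(x,x')/2$. Pair the matrices that differ only on the product containing this entry, and average over the whole family. The average expected losses at the entry are at least $(x-x')^2/8$ and $\mathsf h^2(x,x')/8$, respectively. Averaging over the entries gives both bounds. ∎
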